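# Out-of-Variable Identification of Smooth Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

To generalize out of variable, a learner must predict an outcome from causes that were never recorded together with it. Guo, Wildberger and Schölkopf showed that residual moments give a first-order approximation of the mechanism in such a cause. Their approximation is exact when the mechanism is affine in a single skewed cause. We show that residual moments can determine the whole mechanism, and we find the smoothness this requires. Let $m$ unobserved causes have a positive density on a cube, of Sobolev regularity $s>m/2$. For a generic such density, every mechanism of regularity $r>s+(m+1)/2$ is identified, with no monotonicity or parametric assumption. For $r\le s+(m+1)/2$, identification fails for every such density. The same threshold governs densities drawn from a logistic Gaussian process. For smoother mechanisms we also drop all knowledge of the noise law except its mean. A mechanism that depends on the unobserved causes is then identified if and only if they interact with the observed ones.

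## 1 Introduction

Data sets that describe the same system often record different variables. *Out-of-variable* (OOV) generalization, introduced by Guo et al. (2024), asks what can be transferred between them. In the basic case, $Y=\phi(X_1,X_2,X_3)+\epsilon$ has independent causes. The source environment records $(X_1,X_2,Y)$, and the target environment records $(X_2,X_3)$.

The main result of Guo et al. (their Theorem 3) replaces $\phi$ by its first-order Taylor polynomial in $x_3$ and reads the slope from the third moment of the source residual. Their Corollary 4 gives exact identification when $\phi$ is affine in a scalar $x_3$, provided that $X_3$ is skewed and the noise is symmetric. We ask when the residuals determine $\phi$ itself. Several lines of work bear on this question.

**Unlinked regression** estimates $g$ from separate samples of $X$ and $g(X)+\epsilon$. Nonparametric results assume that $g$ is monotone (Rigollet and Weed, 2019; Balabdaoui et al., 2021), as does the identification of nonadditive models by Matzkin (2003). For multivariate $X$ and scalar outcomes, Azadkia and Balabdaoui (2024) and Balabdaoui et al. (2025) study linear $g$. We know of no earlier result that identifies arbitrary smooth scalar functions of several variables.

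**Latent variable models** face the obstruction that a generator can be composed with a measure-preserving map (Hyvärinen and Pajunen, 1999; Xi and Bloem-Reddy, 2023). Barin-Pacela et al. (2024) use density discontinuities as landmarks to recover quantized factors under a diffeomorphism. Our motivating example builds on that idea. Wu (2026) uses asymmetry of Gaussian mixtures for piecewise affine generators. Our mechanisms collapse $m$ dimensions to one, so the landmarks are averaged over unknown level sets. This averaging makes our threshold depend on $m$.

**Causality** motivates treating the distribution of a cause as generic relative to the mechanism (Janzing et al., 2012; Peters et al., 2017). Roughness also identifies effects under spatial confounding (Huang, 2026), although the covariate there is observed with the outcome.

Our contributions are:

- We remove the Taylor approximation. For one unobserved cause, explicit densities identify every $C^1$ mechanism (Proposition 3).
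- In every dimension, we prove that $r=s+(m+1)/2$ is the exact threshold for identification (Theorems 2 and 4, Corollary 5).
- We characterize identification when the noise law is unknown (Theorem 6).
- We derive a consistent moment estimator (Corollary 7).

## 2 Separating Mechanisms by Their Output

Let $X$ have density $p$ on $\Omega=[0,1]^m$. For $g:\Omega\to\mathbb R$, let $\nu_g$ be the law of $g(X)$. We write $H^r$ for the $L^2$ Sobolev space of real order $r$ on $\Omega$.

**Definition 1 (Separation).** The density $p$ *separates* a class $\mathcal F$ if $g\mapsto\nu_g$ is injective on $\mathcal F$.

The principle of independent causal mechanisms suggests that $p$ is chosen without regard to the mechanism. We model this choice by the logistic Gaussian process (Leonard, 1978).

**Definition 2 (Rough density).** Let $s\ge m/2$ and $a=s+m/2$. Let $Z$ be a continuous, centered, stationary Gaussian field on $\mathbb R^m$ whose spectral density satisfies
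$$c(1+|\omega|)^{-2a}\le S(\omega)\le C(1+|\omega|)^{-2a}.$$
For a positive $p_0\in C^\infty(\Omega)$, we call $p=p_0e^Z/\int_\Omega p_0e^Z$ an *$s$-rough density*.

Matérn fields of order $s$ qualify. So do their small multiples, so $p$ can be arbitrarily close to $p_0$. Throughout,
$$r_*=s+\frac{m+1}{2}.$$

## 3 Residual Identification under Causal Assumptions

### 3.1 Problem Formulation

Write $W=(X_1,X_2)$ for the causes seen in the source and $X=X_3\in\Omega$ for the others. The model is
$$Y:=\phi(W,X)+\epsilon,\qquad W,\ X,\ \epsilon\ \text{independent}.$$
The function $\phi$ is jointly measurable, and its sections $\phi_w=\phi(w,\cdot)$ lie in a class $\mathcal F$ of continuous functions. The source reveals the law of $(W,Y)$, and the target reveals $p$.

We call $\phi$ *identified* if every admissible model $(\phi',\epsilon')$ with the same law of $(W,Y)$ has $\phi'_w=\phi_w$ for almost every $w$. The target predictor
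$$f_t(x_2,x)=\mathbb E[\phi(X_1,x_2,x)\mid X_2=x_2]$$
is then identified whenever it exists.

Until §3.3.3, the noise is $\mathcal N(0,\sigma^2)$ with unknown $\sigma\ge0$. With $f_s(w)=\mathbb E[Y\mid W=w]$, the exact residual moments are
$$\mathbb E[(Y-f_s(w))^n\mid W=w]=\sum_{k=0}^n\binom nk\,\mathbb E[\epsilon^k]\int_\Omega(\phi_w-f_s(w))^{n-k}\,p .\tag{1}$$

**Lemma 1.** *If $p$ separates $\mathcal F$, then $f_s(w)$ and the moments (1) determine $\phi_w$ and $\sigma$. If it does not, some $\phi$ is not identified.*

*Proof.* The law $\nu_{\phi_w}*\mathcal N(0,\sigma^2)$ has a finite moment generating function, so its moments determine it. Suppose that $\nu_g*\mathcal N(0,\sigma^2)=\nu_h*\mathcal N(0,\sigma'^2)$ with $\sigma\le\sigma'$. Dividing characteristic functions gives $\nu_g=\nu_h*\mathcal N(0,\sigma'^2-\sigma^2)$. Since $\nu_g$ has bounded support, $\sigma=\sigma'$ and $\nu_g=\nu_h$. Conversely, if $g\ne h$ and $\nu_g=\nu_h$, take $\phi_w\equiv g$ and $\phi'_w\equiv h$. ∎

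### 3.2 Challenges in OOV Identification

Let $m=1$, and let $F$ be the distribution function of $X$. Both $F(X)$ and $1-F(X)$ are uniform. So if $p\in C^1$, twice differentiable mechanisms are not identified, even from all residual moments. Mechanisms must be smoother than $F$. In higher dimensions they must be smoother still.

**Theorem 2.** *Let $s>0$, and let $p\in H^s$ be any density that is positive almost everywhere. There are distinct functions $g_\theta\in H^{r_*}$, $\theta\in[0,1/2]$, for which all the laws $\nu_{g_\theta}$ coincide. The functions $g_0$ and $g_{1/2}$ have disjoint supports.*

The mechanisms $\phi_w\equiv g_\theta$ therefore give identical data under any noise, while their target predictors differ. Appendix B.1 has the proof.

### 3.3 Identification of Nonlinear Mechanisms

#### 3.3.1 Motivating Example

For $m=1$, a jump of $p$ at $z$ leaves a jump in the density of $g(X)$ at $g(z)$. Densely many jumps of very different sizes can label the whole graph of $g$, even when $g$ folds the interval many times.

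List the subintervals of $(0,1)$ with rational endpoints so that each appears infinitely often. Choose distinct points $z_1,z_2,\ldots$ in $(0,1)$ in blocks: once $z_1,\dots,z_n$ are placed, put $z_{n+1},\dots,z_{3n+1}$ in the next interval of the list.

**Proposition 3.** *For every positive continuous $p_0$ on $[0,1]$ and every $t>0$, the density*
$$p(x)\propto p_0(x)\Big(1+t\sum_{n\ge1}\frac{\mathbf 1\{x\ge z_n\}}{n!}\Big)$$
*separates $C^1[0,1]$.*

Appendix B.2 has the proof. For these densities, every mechanism that meets the differentiability hypothesis of Guo et al. is identified exactly.

#### 3.3.2 With Gaussian Noise

Our main theorem needs no jumps and holds in every dimension.

**Theorem 4.** *Let $s\ge m/2$. Almost surely, an $s$-rough density separates $H^r$ for every $r>r_*$, and for no $r<r_*$. In particular, for $r>r_*$, the source predictor and the residual moments identify every $\phi$ with sections in $H^r$.*

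The exceptional set of densities does not depend on $\phi$. The conclusion therefore holds even if the true mechanism and its competitor are both chosen after seeing $p$. For example, take $m=1$ and an Ornstein–Uhlenbeck field $Z$. Then $r_*=3/2$, and all $C^2$ mechanisms are identified.

The threshold has two parts. Averaging $p$ over a level set gains $(m-1)/2$ derivatives, and passing to a distribution function gains one more. The proof in Appendix B.3 shows that a smoother mechanism cannot hide the roughness that remains. The endpoint can also be settled in a statement with no prior.

**Corollary 5.** *Let $s>m/2$. In the space of positive densities in $H^s$, with the $H^s$ topology, those that separate $H^r$ form a dense $G_\delta$ set if $r>r_*$. If $r\le r_*$, there are none.*

#### 3.3.3 With Unknown Noise

If the noise law is unknown, the contribution of $X$ might be mistaken for noise. The next theorem says exactly when this happens. Call $\phi$ *additive* if $\phi(w,x)=b(w)+g(x)$ for almost every $w$ and all $x$. Put $r_\dagger=2m(2s+2m+1)$.

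**Theorem 6.** *Let $s\ge m/2$, $r>r_\dagger$ and $\mathcal F=H^r$. Almost surely, an $s$-rough density has both of the following properties.*

*(a) If the noise is known only to be symmetric about zero, every $\phi$ is identified.*

*(b) If the noise is known only to have mean zero, a mechanism that depends on $x$ is identified if and only if it is not additive.*

Appendix B.5 has the proof. Part (b) covers skewed noise, under which Guo et al. observed that their method deteriorates.

#### 3.3.4 Out-of-variable Learning

Return to Gaussian noise. Suppose that $p$ separates $H^r$ with $r>m/2+1$. Fix $R$, and let $\Theta=\{(g,\sigma):\|g\|_{H^r}\le R,\ 0\le\sigma\le R\}$. Let $\mathfrak m_k(g,\sigma;P)$ be the $k$th moment of $g(X)+\mathcal N(0,\sigma^2)$ when $X\sim P$.

**Corollary 7.** *(a) For every $\delta>0$ there are $K$ and $\eta>0$ with the following property. Two elements of $\Theta$ whose first $K$ moments under $p$ agree within $\eta$ are $\delta$-close in $C^1(\Omega)\times\mathbb R$.*

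*(b) Let $(\phi_w,\sigma)\in\Theta$, and let $\hat P$ be the empirical law of an i.i.d. target sample of $X$. Suppose that $\hat{\mathfrak m}_k\to\mathbb E[Y^k\mid W=w]$ almost surely for every $k$. Then any minimizer over $\Theta$ of*
$$\sum_{k\ge1}2^{-k}\min\{1,\ |\hat{\mathfrak m}_k-\mathfrak m_k(\,\cdot\,;\hat P)|\}$$
*converges almost surely to $(\phi_w,\sigma)$ in $C^1(\Omega)\times\mathbb R$ as the samples grow.*

In particular, the derivative $\partial_x\phi(w,\mathbb EX)$ is recovered with no linearization bias. Appendix B.6 has the proof.

## 4 Conclusion

Residual moments identify nonlinear mechanisms once these are more than $(m+1)/2$ derivatives smoother than a generic density of the unobserved causes. Theorem 2 shows that this gap is necessary.

The results have limits. We assume bounded causes and an irregular density, whereas the affine result of Guo et al. applies to any skewed cause. For $m\ge2$, our generic densities are joint densities, and product densities are not covered. We do not claim that $r_\dagger$ is sharp. We give no convergence rates or experiments.

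## A Preliminaries

Constants $c,C>0$ may change from line to line, and a subscript $M$ marks dependence on $M$. We use the standard Sobolev extension, trace and embedding theorems. We also use that a smooth function of a bounded $H^t$ function on a cube is in $H^t$, and the following facts.

**(F1)** If $v\in W^{d,1}(\mathbb R^d)$, its critical values form a Lebesgue null set (Bourgain et al., 2015, Theorem 4.1). For $C^1$ functions of one variable, this is Sard's theorem.

**(F2)** If $r>m/2$, a bounded subset of $H^r$ has a sup-norm $\eta$-net of size at most $\exp(C\eta^{-m/r})$ (Birman and Solomjak, 1967).

**(F3)** Let $G$ be a centered Gaussian vector in $\mathbb R^N$. If $\operatorname{Cov}G\succeq\tau^2I$, then $\mathbb P(|G|\le\tau\sqrt{N/2})\le e^{-N/16}$. If $\operatorname{Cov}G\preceq\tau^2I$, then $\mathbb P(|G|>\tau(\sqrt N+t))\le e^{-t^2/2}$. These are the usual chi-square bounds.

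**(F4)** Let $\varsigma$ be surface measure on the unit sphere. For $\rho$ in a compact subset of $(0,\infty)$, we have $|\partial_\rho^j\hat\varsigma(\rho\omega)|\le C_j(1+|\omega|)^{j-(m-1)/2}$ (Stein, 1993, Chapter VIII).

For $r>m/2+1$, closed balls of $H^r$ are compact in $C^1(\Omega)$. Hence the existence of two functions with equal laws in a given closed ball of $H^r\times H^r$ is a closed condition on $Z\in C(\Omega)$. The same holds for equal convolutions, so the events below are measurable.

To treat interior and boundary critical points together, define
$$\Gamma(f)=\sum_{i=1}^mx_i(1-x_i)(\partial_if)^2 .$$

**Lemma 8.** *Let $g\ne h$, not both constant. Assume that they lie in $H^r$ with $r>m+1/2$, or that $m=1$ and they lie in $C^1$. After possibly exchanging them, there is an interior point $x_0$ such that $y_0:=g(x_0)\ne h(x_0)$ and $\Gamma(f)>0$ on $f^{-1}(y_0)$ for both $f=g$ and $f=h$.*

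*Proof.* We have $\Gamma(f)(x)=0$ exactly when $x$ is a vertex or a critical point of the restriction of $f$ to the open face containing $x$. On a face of dimension $d\ge1$, this restriction is $C^1$. In the Sobolev case it also lies in $H^{r-(m-d)/2}\subset H^d$, so it extends to a function in $W^{d,1}(\mathbb R^d)$. By (F1), $f(\{\Gamma(f)=0\})$ is null.

Let $O$ be the set of interior points where $g\ne h$. If $\nabla g=\nabla h=0$ on $O$, then $(g-h)^2$ has zero gradient everywhere. Then $O$ is the whole interior and both functions are constant, which is excluded. So we may assume that $\nabla g\neq0$ somewhere in $O$. Then $g(O)$ contains an interval, and we choose $y_0$ in it outside the two null sets. ∎

## B Proofs

### B.1 Theorem 2

Extend $p$ to a function in $H^s(\mathbb R^m)$. Fix $\vartheta\in C_c^\infty(0,\infty)$ equal to $1$ on $I=[1/8,1/4]$, and put
$$q_z(\rho)=\vartheta(\rho)\rho^{m-1}\int p(z+\rho u)\,d\varsigma(u).$$
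Its Fourier transform in $z$ is $\hat p(\omega)\,\vartheta(\rho)\rho^{m-1}\hat\varsigma(\rho\omega)$. By (F4) and interpolation between integer orders, the function $\rho\mapsto\vartheta(\rho)\rho^{m-1}\hat\varsigma(\rho\omega)$ has $H^t(\mathbb R)$ norm at most $C(1+|\omega|)^{t-(m-1)/2}$. Take $t=r_*-1=s+(m-1)/2$. Plancherel's theorem gives
$$\int\|q_z\|_{H^{r_*-1}(\mathbb R)}^2\,dz\le C\|p\|_{H^s}^2 .$$

Choose $z$ within distance $1/4$ of the center of $\Omega$ such that $q_z\in H^{r_*-1}$. The shell $\{|x-z|\in I\}$ lies in $\Omega$, and $q_z$ is the density of $|X-z|$ on $I$. Let $F$ be the distribution function of $|X-z|$ conditional on the shell. Then $F\in H^{r_*}(I)$, and $F(|X-z|)$ is conditionally uniform on $[0,1]$.

Fix a nonzero $b\in C_c^\infty(0,1/2)$. Set $g_\theta(x)=b(F(|x-z|)-\theta)$ on the shell and $g_\theta=0$ elsewhere. The profile $b(F-\theta)$ lies in $H^{r_*}$ and is supported in the interior of $I$. The map $u\mapsto(\vartheta u)(|\cdot-z|)$ is bounded between Sobolev spaces of each integer order, hence of every order by interpolation. Thus $g_\theta\in H^{r_*}$.

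For $U$ uniform on $[0,1]$, the law of $b(U-\theta)$ does not depend on $\theta\in[0,1/2]$. So the laws $\nu_{g_\theta}$ coincide. Since $F$ maps onto $[0,1]$, the functions $g_\theta$ are distinct. The supports of $g_0$ and $g_{1/2}$ are disjoint by construction. ∎

### B.2 Proposition 3

Suppose that $g\ne h$ and $\nu_g=\nu_h$. They are not both constant, so Lemma 8 gives $x_0$ and $y_0$. Take a small open interval $J\ni y_0$. For $f\in\{g,h\}$, the set $f^{-1}(J)$ is a finite union of intervals, each mapped diffeomorphically onto $J$, with $c\le|f'|\le C$.

On $J$, the law $\nu_f$ has density $\sum_{f(x)=y}p(x)/|f'(x)|$. This function has one-sided limits, and its jump at $y$ is
$$\sum_{j:\,f(z_j)=y}\frac{\gamma_j(f)}{j!},\qquad c\le|\gamma_j(f)|\le C .$$
The densities for $g$ and $h$ agree almost everywhere, so their jumps agree.

Choose a rational interval $B\ni x_0$ on which $g$ is injective, with $g(B)\subset J$ and $h(B)\cap J=\emptyset$. For arbitrarily large $n$, the points $z_{n+1},\dots,z_{3n+1}$ lie in $B$. Their $2n+1$ images under $g$ are distinct. So one of them, $y=g(z_k)$, differs from all $g(z_j)$ and $h(z_j)$ with $j\le n$.

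In the equality of jumps at $y$, the index $k$ occurs exactly once, and all other indices exceed $3n+1\ge k$. Hence
$$\frac c{k!}\le C\sum_{j>k}\frac1{j!}\le\frac{C}{k\cdot k!},$$
which is false for large $n$. ∎

### B.3 Theorem 4

**Failure below the threshold.** For $0<s'<s$ and a smooth cutoff $\chi$,
$$\mathbb E\|\chi Z\|_{H^{s'}}^2\le C\int(1+|\omega|)^{2s'}S(\omega)\,d\omega<\infty.$$
So almost surely $p\in H^{s'}$ for all $s'<s$, and Theorem 2 applies.

**Separation above the threshold.** The classes $H^r$ are nested, so it suffices to fix one $r>r_*$. Note that
$$r>r_*=a+\tfrac12\ge m+\tfrac12\ge\tfrac m2+1,\qquad 2s\ge a.$$
Call $(g,h)$ a *collision* if $\nu_g=\nu_h$. We show that each pair $g_0\ne h_0$ is the center of a closed ball $\mathcal B\subset H^r\times H^r$ that almost surely contains no collision. Countably many of these balls cover all distinct pairs, because $H^r$ is separable. This proves the theorem.

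If $g_0$ and $h_0$ are both constant, nearby pairs have disjoint ranges and we are done. Otherwise take $x_0,y_0$ from Lemma 8. We will compare a small-ball probability with the size of a net, a strategy familiar from Sauer et al. (1991) and Rudelson and Vershynin (2008).

**Step 1: Local geometry.** There are $\delta_0>0$, an open interval $J\ni y_0$, and $\chi\in C_c^\infty(\operatorname{int}\Omega)$ with $0\le\chi\le1$, such that the following hold. Let $g,h$ be within $C^1$ distance $2\delta_0$ of $g_0,h_0$ respectively, let $f\in\{g,h\}$, and let $u\ge0$ be supported in $J$. Then
$$\Gamma(f)\ge c\ \text{ on }f^{-1}(J),\qquad \int_\Omega u(f)\le C\int u,\tag{2}$$
$$h(\operatorname{supp}\chi)\cap J=\emptyset,\qquad\int_\Omega\chi\,u(g)\ge c\int u.\tag{3}$$

To prove (2), cover the compact set $f_0^{-1}(y_0)$ by finitely many relatively open boxes, for $f_0\in\{g_0,h_0\}$. Choose them so that on each box, $\Gamma(f_0)$ and one partial derivative of $f_0$ are bounded away from zero. For small $J$ and $\delta_0$, these bounds persist for $f$, and the boxes cover $f^{-1}(J)$. Now substitute $y=f(x)$ along the chosen coordinate in each box.

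For (3), take $\chi=1$ on a small box around $x_0$ on which some $\partial_ig_0\neq0$, and keep $h_0$ away from $y_0$ on $\operatorname{supp}\chi$. Make the box thin in the other coordinates. For small $J$ and $\delta_0$, the image under $g$ of each of its segments in direction $i$ contains $J$. The same substitution gives (3).

Choose $\mathcal B$ within $C^1$ distance $\delta_0$ of $(g_0,h_0)$. Fix $\beta\in(1,r/m)$. Then fix $\kappa\in(0,1)$ small and an integer $\ell$ large so that
$$(1-\kappa)r>a+\tfrac12,\qquad 2s(1-\kappa)>a-\tfrac12,\qquad\kappa a<\beta-1,\qquad\kappa\ell>a.\tag{4}$$
For large $\lambda$, put $L=\lambda^{1-\kappa}$ and $\varrho=\lambda^{1/2-a}$. No constant below depends on $\lambda$.

**Step 2: Splitting the field.** Let $S_{\rm hi}=\min(S,L^{-2a})$ and $S_{\rm lo}=S-S_{\rm hi}$. Realize $Z=Z_{\rm lo}+Z_{\rm hi}$ with independent continuous fields that have these spectral densities. The function $S_{\rm lo}$ is supported in $\{|\omega|\le CL\}$, and
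$$c(L+|\omega|)^{-2a}\le S_{\rm hi}\le L^{-2a},\qquad \int S_{\rm hi}\le CL^{-2s}.$$
Write
$$p_0e^Z=q+qZ_{\rm hi}+R,\qquad q=p_0e^{Z_{\rm lo}},\qquad R=q\,(e^{Z_{\rm hi}}-1-Z_{\rm hi}).$$
We have $\operatorname{Var}\partial^\alpha Z_{\rm lo}(x)\le C_\alpha L^{2|\alpha|}$ and $\operatorname{Var}Z_{\rm hi}(x)\le CL^{-2s}$. Gaussian moment bounds then give $\mathbb E|\partial^\alpha q(x)|\le C_\alpha L^{|\alpha|}$ and $\mathbb ER(x)^2\le CL^{-4s}$. By Jensen's inequality, $\mathbb E\|Z_{\rm lo}\|_\infty\le\mathbb E\|Z\|_\infty<\infty$, with norms taken over $\Omega$. So with probability at least $1-C/M$,
$$\|Z\|_\infty,\ \|Z_{\rm lo}\|_\infty\le M,\qquad\sum_{|\alpha|\le\ell}L^{-|\alpha|}\|\partial^\alpha q\|_1\le M,\qquad\|R\|_2\le ML^{-2s}.\tag{5}$$

**Step 3: Test functions.** Choose $\Psi\in C_c^\infty(0,1)$ so that $\psi=\Psi^{(\ell)}$ has $\|\psi\|_2=1$. Place $N\asymp\lambda$ disjoint intervals $(y_k,y_k+1/\lambda)$ in $J$. Define
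$$\psi_k(y)=\lambda^{1/2}\psi(\lambda(y-y_k)),\qquad\psi_v=\sum_kv_k\psi_k,\qquad T_fu=\Big(\int_\Omega\psi_k(f)\,u\Big)_{k\le N}.$$
For $v\in\mathbb R^N$, we have $\|\psi_v\|_2=|v|$ and $\|\psi_v^{(j)}\|_2=C_j\lambda^j|v|$.

Let $f,\tilde f$ both lie in the $C^1$ ball of Step 1 around $g_0$, or both in the one around $h_0$. These balls are convex, so (2) applies along the segment from $f$ to $\tilde f$. Duality and Cauchy–Schwarz give
$$|T_fu|\le C\|u\|_2,\qquad|(T_f-T_{\tilde f})u|\le C\lambda\|(f-\tilde f)u\|_2.\tag{6}$$

**Step 4: A collision makes a Gaussian vector small.** Extend $f$ to $\mathbb R^m$ by a fixed bounded extension operator, and let $f^L$ be its smooth Fourier truncation at frequency $L$. Uniformly over bounded subsets of $H^r$,
$$\|f^L\|_{H^r}\le C,\qquad\|f-f^L\|_2\le CL^{-r},\qquad\|f-f^L\|_{C^1}\to0,$$
and $\|\partial^\alpha f^L\|_\infty\le C_\alpha L^{|\alpha|-1}$ for $|\alpha|\ge1$. Let $\mathcal B^L=\{(g^L,h^L):(g,h)\in\mathcal B\}$. For large $\lambda$, Step 1 applies to its members.

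Let $f$ be a component of a pair in $\mathcal B^L$. On $f^{-1}(J)$, define the vector field
$$V_i=x_i(1-x_i)\,\partial_if/\Gamma(f).$$
It satisfies $V\cdot\nabla f=1$ and $|\partial^\alpha V|\le C_\alpha L^{|\alpha|}$, and its normal component vanishes on each face of the cube. For $F\in C_c^\infty(J)$ and smooth $u$, integration by parts therefore gives
$$\int_\Omega F'(f)\,u=-\int_\Omega F(f)\operatorname{div}(uV).$$
Apply this $\ell$ times, using that $\psi_k$ is the $\ell$th derivative of $\lambda^{1/2-\ell}\Psi(\lambda(\cdot-y_k))$. These functions have disjoint supports. Summing over $k$, we find that on (5),
$$|T_fq|\le C\lambda^{1/2-\ell}\sum_{|\alpha|\le\ell}L^{\ell-|\alpha|}\|\partial^\alpha q\|_1\le C_M\lambda^{1/2-\kappa\ell}.\tag{7}$$

For $(g,h)\in\mathcal B^L$, define $G(g,h)=(T_g-T_h)(qZ_{\rm hi})$. If $(g,h)\in\mathcal B$ is a collision, then $(T_g-T_h)(p_0e^Z)=0$. On (5), the bounds (6), (7) and (4) then give
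$$|G(g^L,h^L)|\le C_M\big(\lambda L^{-r}+\lambda^{1/2-\kappa\ell}+L^{-2s}\big)=o(\varrho).\tag{8}$$

**Step 5: The vector is rarely small.** Condition on $Z_{\rm lo}$ with $\|Z_{\rm lo}\|_\infty\le M$. Then $G$ is a centered Gaussian process on $\mathcal B^L$. Fix $(g,h)\in\mathcal B^L$, and let $f_v=q\,(\psi_v(g)-\psi_v(h))\mathbf 1_\Omega$. Then
$$\operatorname{Var}\langle v,G(g,h)\rangle=\int|\hat f_v|^2S_{\rm hi}.$$
Test $f_v$ against $u=\chi\,\psi_v(g)$. By (3),
$$\int f_vu=\int q\chi\,\psi_v(g)^2\ge c_M|v|^2.$$
The chain rule, (2) and $L\le\lambda$ give $\|\partial^\alpha u\|_2\le C_\alpha\lambda^{|\alpha|}|v|$. Hence
$$\int\frac{|\hat u|^2}{S_{\rm hi}}\le C\lambda^{2a}\int\Big(1+\frac{|\omega|}\lambda\Big)^{2\lceil a\rceil}|\hat u|^2\le C\lambda^{2a}|v|^2 .$$
Plancherel and Cauchy–Schwarz now yield $\operatorname{Cov}G(g,h)\succeq c_M\lambda^{-2a}I$. By (F3),
$$\mathbb P\big(|G(g,h)|\le c_M\varrho\big)\le e^{-N/16}.\tag{9}$$
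For two pairs $\pi,\pi'\in\mathcal B^L$, the bound $S_{\rm hi}\le L^{-2a}$ and the adjoint form of (6) give
$$\operatorname{Cov}\big(G(\pi)-G(\pi')\big)\preceq C_M\big(\lambda L^{-a}\|\pi-\pi'\|_\infty\big)^2I.\tag{10}$$

**Step 6: Chaining.** For $j\ge0$, let $\mathcal N_j\subset\mathcal B^L$ be a sup-norm net of radius $\eta_j=2^{-j}\lambda^{-\beta}$. By (F2), we can take
$$\log|\mathcal N_j|\le C2^j\lambda^{\beta m/r},$$
where $\lambda^{\beta m/r}=o(\lambda)$. By (9), with probability tending to one, $|G|>c_M\varrho$ on all of $\mathcal N_0$.

Apply (10) and (F3) with $t=(2^j\lambda)^{1/2}$ to every $(\pi,\pi')\in\mathcal N_j\times\mathcal N_{j+1}$ at distance at most $2\eta_j$. The total failure probability is at most
$$\sum_{j\ge0}\exp\big(2^j(C\lambda^{\beta m/r}-\lambda/2)\big)\to0.$$
Outside this failure event, every such increment is at most $C_M\lambda L^{-a}\eta_j(2^j\lambda)^{1/2}$.

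By (6), $G$ is continuous in the sup norm. Follow nearest net points from any $\pi\in\mathcal B^L$ and sum the increments. This shows that $G(\pi)$ differs from a value of $G$ on $\mathcal N_0$ by at most
$$C_M\lambda^{3/2-\beta}L^{-a}=C_M\lambda^{1-\beta+\kappa a}\varrho=o(\varrho).$$
So $\inf_{\mathcal B^L}|G|\ge c_M\varrho/2$ with conditional probability tending to one, uniformly over $\|Z_{\rm lo}\|_\infty\le M$.

This bound is incompatible with (8). The probability that $\mathcal B$ contains a collision is therefore at most $C/M+o(1)$, and it depends on neither $\lambda$ nor $M$. Letting $\lambda\to\infty$ and then $M\to\infty$ shows that it is zero. Lemma 1 gives the statement about moments. ∎

### B.4 Corollary 5

The case $r\le r_*$ follows from Theorem 2. Let $r>r_*$. The set
$$K_n=\{(g,h):\|g\|_{H^r},\|h\|_{H^r}\le n,\ \|g-h\|_\infty\ge1/n\}$$
is compact in the sup norm. So the densities with a collision in $K_n$ form a closed set, and the separating densities form a $G_\delta$ set.

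Smooth positive densities $p_0$ are dense. Choose $s'\in(s,\,r-(m+1)/2)$, and let $Z$ be a field of order $s'$ as in Definition 2. Almost surely, $Z\in H^s$, and all the densities proportional to $p_0e^{Z/n}$ separate $H^r$ by Theorem 4. They converge to $p_0$ in the Banach algebra $H^s$. ∎

### B.5 Theorem 6

Eliminating the noise leads to an equality of convolutions, so we first prove a cancellation property.

**Proposition 9.** *Let $r>r_\dagger$. Almost surely, an $s$-rough density has the following property. If $g_1,g_2,h_1,h_2\in H^r$ and*
$$\nu_{g_1}*\nu_{g_2}=\nu_{h_1}*\nu_{h_2},\tag{11}$$
*then for some $t\in\mathbb R$,*
$$(h_1,h_2)=(g_1+t,\ g_2-t)\quad\text{or}\quad(h_1,h_2)=(g_2+t,\ g_1-t).\tag{12}$$

On $\Omega^2$, put $A(x,x')=g_1(x)+g_2(x')$ and $B(x,x')=h_1(x)+h_2(x')$. Let $A'$ and $B'$ be these functions with their arguments exchanged.

A *witness* is a pair of interior points $(x,x')$ at which $\nabla g_1(x)\ne0$, $\nabla g_2(x')\ne0$ and $A\notin\{B,B'\}$. A pair at which the same holds with the roles of $g$ and $h$ exchanged is also a witness.

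**Lemma 10.** *Suppose that four $C^1$ functions have no witness, that $g_1,g_2$ are nonconstant, and that $\int(g_1+g_2)p=\int(h_1+h_2)p$. Then (12) holds.*

*Proof.* Let $U_i$ and $V_i$ be the sets of interior points where $\nabla g_i\ne0$ and $\nabla h_i\ne0$, respectively. The closed sets $\{A=B\}$ and $\{A=B'\}$ cover $U_1\times U_2$, so the union of their interiors is dense in it. Differentiating and using continuity, we find that throughout $U_1\times U_2$,
$$(\nabla g_1(x),\nabla g_2(x'))\in\big\{(\nabla h_1(x),\nabla h_2(x')),\ (\nabla h_2(x),\nabla h_1(x'))\big\}.$$
Hence $V_1$ and $V_2$ are nonempty. The symmetric statement holds on $V_1\times V_2$.

It follows that the unordered pairs $\{\nabla g_1(x),\nabla g_2(x)\}$ and $\{\nabla h_1(x),\nabla h_2(x)\}$ agree at every interior point. Indeed, each nonzero member of either pair belongs to the other, and if one pair has two nonzero members we take $x'=x$. Together with the equality of means, this gives $g_1+g_2=h_1+h_2$.

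Put $d=h_1-g_1$ and $e=h_1-g_2$. Then
$$\Phi(x,x'):=(d(x)-d(x'))(e(x)-e(x'))=(B-A)(B-A')=(B-A)(A-B').$$
So $\Phi$ vanishes on $U_1\times U_2$ and $V_1\times V_2$. By symmetry it also vanishes on $U_2\times U_1$ and $V_2\times V_1$. On these four open sets its mixed derivative is zero. The negative of that derivative is
$$\begin{aligned}\nabla d(x)\otimes\nabla e(x')+\nabla e(x)\otimes\nabla d(x')={}&\nabla g_1(x)\otimes\nabla g_2(x')+\nabla g_2(x)\otimes\nabla g_1(x')\\&-\nabla h_1(x)\otimes\nabla h_2(x')-\nabla h_2(x)\otimes\nabla h_1(x').\end{aligned}$$
The right side vanishes outside the four sets, so the left side vanishes everywhere.

Suppose that $\nabla d(x)\ne0$ for some $x$. Taking $x'=x$ gives $\nabla e(x)=0$, and then $\nabla e(x')=0$ for all $x'$. Thus $d$ or $e$ is constant, which is (12). ∎

*Proof of Proposition 9.* We show that almost surely no quadruple with a witness satisfies (11). This suffices. If both functions on one side of (11) are nonconstant, Lemma 10 then gives (12). Otherwise each side contains a constant, and Theorem 4 gives (12).

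As in B.3, it is enough to treat a small closed ball $\mathcal B\subset(H^r)^4$ around a quadruple with a witness. By symmetry, assume the witness is of the first kind. Being a witness is an open condition. So we can choose $\mathcal B$ and disjoint interior balls $U,U'$ such that, throughout $\mathcal B$:

- one partial derivative of $g_1$ is bounded away from zero on $U$, and one of $g_2$ is bounded away from zero on $U'$;
- $A(U\times U')$ is at distance at least $c$ from $B(U\times U')\cup B'(U\times U')$.

Let $\Lambda$ bound the Lipschitz constants of all functions in $\mathcal B$. Fix $M$, a small $\delta>0$, and one quadruple in $\mathcal B$. All constants below are uniform over $\mathcal B$.

**Step 1: Separated sums.** There are $N\ge c\delta^{-1/2}$ pairs $(x_k,x_k')$ in the concentric half-size balls of $U$ and $U'$ such that, whenever $(j,l)\ne(k,k)$,
$$|A(x_k,x_k')-A(x_j,x_l')|>8\Lambda\delta,\qquad|A(x_k,x_k')-A'(x_j,x_l')|>8\Lambda\delta.\tag{13}$$

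To see this, draw $n$ pairs independently and uniformly. If $j\ne k$, the point $x_k$ enters each difference only through $g_1(x_k)$, which has a bounded density. If $j=k$ and $l\ne k$, the same is true of $g_2(x_k')$. So each inequality fails with probability at most $C\delta$. For $n=\lfloor c\delta^{-1/2}\rfloor$, a given $k$ violates some inequality with probability at most $1/2$. Some realization therefore has at least $n/2$ indices with no violation, and we keep those.

By (13), the points $x_k$ are $8\delta$-separated, and so are the points $x_k'$.

**Step 2: Independent bumps.** Fix a nonzero smooth $b\ge0$ supported in the unit ball. Put $b_k=b((\cdot-x_k)/\delta)$ and $b_k'=b((\cdot-x_k')/\delta)$. These $2N$ functions have disjoint supports. A linear combination $u$ of them with coefficient vector $v$ satisfies $\|\partial^\alpha u\|_2^2=C_\alpha\delta^{m-2|\alpha|}|v|^2$. Hence
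$$\int\frac{|\hat u|^2}{S}\le C\delta^{-2a}\int(1+\delta|\omega|)^{2\lceil a\rceil}|\hat u|^2\le C\delta^{-2s}|v|^2.$$
By Cauchy–Schwarz, $(\int u\,d\mu)^2\le C\delta^{-2s}|v|^2\operatorname{Var}\int Z\,d\mu$ for every finitely supported signed measure $\mu$. So for $\tau=c\delta^s$, the covariance kernel of $Z$ dominates $\tau^2\sum_k(b_k\otimes b_k+b_k'\otimes b_k')$. We may therefore realize
$$Z=Z_0+\tau\sum_k(\xi_kb_k+\zeta_kb_k'),$$
where the $\xi_k,\zeta_k$ are independent standard normals, independent of a Gaussian field $Z_0$. The increments of $Z_0$ have no larger variance than those of $Z$, so $Z_0$ has a continuous version. Since the supports are disjoint,
$$u:=p_0e^Z=u_0+\sum_ku_0(e^{\tau\xi_kb_k}-1)+\sum_ku_0(e^{\tau\zeta_kb_k'}-1),\qquad u_0=p_0e^{Z_0}.$$

**Step 3: Decoupling.** Let $F_k:\mathbb R\to[0,1]$ equal $1$ within $2\Lambda\delta$ of $A(x_k,x_k')$ and $0$ beyond $4\Lambda\delta$, with Lipschitz constant $C/\delta$. Put
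$$Q_k=\iint[F_k(A)-F_k(B)]\,u(x)u(x')\,dx\,dx'.$$
Suppose that $\|Z\|_\infty\le M$ and that some quadruple within sup distance $\eta$ of ours satisfies (11). Then the event
$$E=\{\|Z\|_\infty\le M,\ \max_k|Q_k|\le C_M\eta/\delta\}$$
occurs.

We bound $\mathbb P(E)$ by the decoupling argument of Costello et al. (2006). Let $\tilde\xi,\tilde\zeta$ be independent copies of $\xi,\zeta$, and keep the same $Z_0$. By Jensen's inequality, $\mathbb P(E)^4$ is at most the probability that $E$ holds at all four of $(\xi,\zeta)$, $(\tilde\xi,\zeta)$, $(\xi,\tilde\zeta)$ and $(\tilde\xi,\tilde\zeta)$.

Let $\Delta_j=u_0(e^{\tau\xi_jb_j}-e^{\tau\tilde\xi_jb_j})$, and define $\Delta_l'$ likewise from $\zeta_l,\tilde\zeta_l,b_l'$. The alternating sum of the four values of $Q_k$ is
$$\sum_{j,l}\iint[F_k(A)+F_k(A')-F_k(B)-F_k(B')]\,\Delta_j(x)\Delta_l'(x').$$
By (13) and the choice of $U,U'$, this equals
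$$\iint[1+F_k(A')]\,\Delta_k(x)\Delta_k'(x').$$
Each of $\Delta_k,\Delta_k'$ has constant sign. When all four fields are bounded by $M$, the mean value theorem gives $|\Delta_k|\ge c_M\tau|\xi_k-\tilde\xi_k|\,b_k$, and likewise for $\Delta_k'$. So the fourfold event implies
$$c_M\delta^{2s+2m}\,|\xi_k-\tilde\xi_k|\,|\zeta_k-\tilde\zeta_k|\le4C_M\eta/\delta\qquad\text{for all }k.$$
Choose $\eta=c_M'\delta^{2s+2m+1}$ with $c'_M$ small enough that this forces $|\xi_k-\tilde\xi_k||\zeta_k-\tilde\zeta_k|\le1$ for all $k$. These $N$ events are independent and have a fixed probability less than one. Thus $\mathbb P(E)\le\exp(-c\delta^{-1/2})$.

**Step 4: Union bound.** By (F2), $\mathcal B$ contains an $\eta$-net whose size has logarithm at most $C_M\delta^{-m(2s+2m+1)/r}$. Since $r>r_\dagger$, this is $o(\delta^{-1/2})$. Sum the bound of Step 3 over the net and let $\delta\to0$. Then, with probability one, either $\|Z\|_\infty>M$ or (11) has no solution in $\mathcal B$. Finally, let $M\to\infty$. ∎

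*Proof of Theorem 6.* Fix a density with the property in Proposition 9. Suppose that $(\phi,\epsilon)$ and $(\phi',\epsilon')$ give the same law of $(W,Y)$. For all $w$ in a set $D$ of full probability, the characteristic functions satisfy
$$\hat\nu_{\phi_w}\,\hat P_\epsilon=\hat\nu_{\phi'_w}\,\hat P_{\epsilon'}.\tag{14}$$
The noise factors are nonzero near the origin, and each $\hat\nu_g$ is entire. So an identity between products of the $\hat\nu_g$ that is obtained by cancelling the noise near the origin holds everywhere.

(a) Put $g=\phi_w$ and $h=\phi_w'$. The noise factors are real. Comparing (14) with its complex conjugate gives $\nu_g*\nu_{-h}=\nu_h*\nu_{-g}$. The first alternative in (12) gives $h=g+t$ and $g=h+t$, so $t=0$. The second gives $g=h=t/2$. In both cases $g=h$.

(b) Suppose that $\phi$ is not additive. Then for every $w\in D$ there is $w'\in D$ such that $\phi_w-\phi_{w'}$ is nonconstant. Cross-multiplying (14) at $w$ and $w'$, as in multichannel blind deconvolution (Xu et al., 1995), gives
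$$\nu_{\phi_w}*\nu_{\phi'_{w'}}=\nu_{\phi'_w}*\nu_{\phi_{w'}}.$$
The second alternative in (12) would make $\phi_w-\phi_{w'}$ constant. So $\phi_w'=\phi_w+t$. Both noises have mean zero, which forces $t=0$.

Conversely, let $\phi(w,x)=b(w)+g(x)$ with $g$ nonconstant, and let $\tilde X$ be an independent copy of $X$. Then
$$\phi'(w,x)=b(w)+\mathbb Eg(X),\qquad\epsilon'=\epsilon+g(\tilde X)-\mathbb Eg(X)$$
is a different admissible model with the same law of $(W,Y)$. ∎

### B.6 Corollary 7

The set $\Theta$ is compact in $C^1(\Omega)\times\mathbb R$, and each moment is continuous on it. By Lemma 1, the moments jointly separate its points.

If (a) failed, there would be $\delta$-separated pairs whose first $K$ moments agree within $1/K$, for every $K$. A limit point would be a pair of distinct elements with all moments equal, which is impossible.

For (b), each class $\{g^k:\|g\|_{H^r}\le R\}$ is totally bounded in the sup norm. So the strong law of large numbers holds uniformly over it. The criterion therefore converges almost surely, uniformly on $\Theta$, to a continuous nonnegative function whose only zero is $(\phi_w,\sigma)$. By compactness, its minimizers converge to that point. ∎
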